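# Missing Information and Sharp Selection Thresholds of Variational Bayes in High-dimensional Structured Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Variational Bayes (VB) for structured mixture models is computed by coordinate ascent with latent subgroup labels and Pólya-Gamma variables, whereas its selection theory concerns a global optimum without these variables. We determine which predictive covariates the algorithm itself selects. We assume independent Gaussian covariates, known noise variance, finitely many strong signals, sparse weak signals, and a start near the truth. The gap $\Delta$ between the treatment effects may vanish at a slow polynomial rate. A covariate enters and leaves the model at two different thresholds, governed by the ratio $\rho\asymp\Delta^2$ of observed to augmented information. For $p^{o(1)}$ weak signals of equal size, this gives three sharp sample sizes in the proportions $1:\rho^{-1}:\rho^{-2}$. They are required, respectively, by the best procedure, by coordinate ascent started from the strong signals, and by coordinate ascent if it must succeed from every local start. No tuning within a broad class of spike-and-slab priors removes these losses. One corrected sweep, applied to a computable start, attains the first threshold. For sparse priors and a bounded parameter space, it also reproduces the exact model posterior in total variation, with no lower bound on the weak signals.

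*Key words and phrases:* Coordinate ascent, data augmentation, missing information, model selection consistency, spike-and-slab prior.

## 1. Introduction

Structured mixture models describe a population in which an unobserved subgroup responds differently to treatment (Shen and He, 2015). Membership depends on "predictive" covariates through a logistic model, while "prognostic" covariates act on the response directly. Finding the predictive covariates is the main task, because they determine who benefits.

Zhang et al. (2025) select these covariates with spike-and-slab priors and Markov chain Monte Carlo (MCMC). Zhang and Shen (2025) replace MCMC by coordinate ascent variational inference (CAVI) and report similar accuracy at much lower cost. They also prove selection consistency for the mean-field distribution closest to the posterior. Their algorithm, however, performs local ascent on a different objective, which has two further factors for every subject. Whether it can replace the exact posterior is therefore left open.

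Existing theory does not settle this question. Contraction and selection results for sparse VB concern global or nearly global optima (Ray et al., 2020; Ray and Szabó, 2022; Li et al., 2026). The iterates of spike-and-slab algorithms have been studied in linear regression, which has no subject-level latent variables (Huang et al., 2016; Ormerod et al., 2017; Pati, 2026). General results give conditions for CAVI to contract to a given fixed point (Bhattacharya et al., 2025; Caprio et al., 2026), but do not identify the model selected there. Sensitivity to initialization has long been observed (Carbonetto and Stephens, 2012).

We answer the question for independent Gaussian covariates, known variance and local starts, in the sparse regime of Section 3.1. The answer depends on the fraction $\rho$ of the augmented information about a predictive coefficient that the data contain. There are three main results.

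First, we describe selection along the whole trajectory. Let $T$ be the score statistic of a covariate and $L$ its prior penalty. For fixed $\Delta$ and to first order, the posterior includes the covariate when $T^2>2L$. CAVI adds it only when $T^2>2L/\rho$, and removes it, once fitted, only when $T^2<2\rho L$. Between these values, the algorithm keeps the decision of its initializer.

Second, for $p^{o(1)}$ weak signals of size $b$, we find the sharp thresholds after optimizing the prior. The value of $nb^2/\log p$ needed is of order $\Delta^{-2}$ for the best procedure, $\Delta^{-4}$ for CAVI started from the strong signals, and $\Delta^{-6}$ for CAVI from an arbitrary local start. In a balanced trial, the two losses are factors of at least 2 and 4, however large the fixed gap $\Delta$ is.

Third, we remove both losses with one additional sweep of cost $O(np)$. Under a sparse prior on a bounded parameter space, its output agrees asymptotically with the exact model posterior, even when that posterior does not concentrate on one model.

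Several ingredients have precedents. Missing information governs the speed of EM (Dempster et al., 1977) and the understatement of variance by mean-field methods (Zhang and Yang, 2024; Pham et al., 2026). The fixed points of iterative hard thresholding depend on its step size (Blumensath and Davies, 2008; Beck and Eldar, 2013), and $\rho$ acts here as a step size imposed by the model. The first threshold has the form known in the Gaussian sequence model (Butucea et al., 2018). Our correction follows Le Cam's one-step principle and is related to linear response (Giordano et al., 2018). Gaussian approximations of sparse posteriors in regression are given by Castillo et al. (2015) and Li and Lu (2026). To our knowledge, the sharp statistical cost of latent-variable factorization for variable selection is new.

Section 2 gives the model and the algorithm. Section 3 presents the selection thresholds, Section 4 the correction, and Section 5 a discussion. All proofs are in the supplementary sections that follow.

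## 2. Problem Setup

### 2.1 Structured mixture model

Let $\psi(u)=e^u/(1+e^u)$. We observe $n$ independent copies of $(y,z,x,t)$, where $z\in\mathbb R^{p_Z}$ is prognostic, $x\in\mathbb R^{p_X}$ is predictive, $t\in\{0,1\}$ is the treatment, and
$$
y=z^T\beta+t\{\delta\alpha_1+(1-\delta)\alpha_2\}+\epsilon,\qquad \delta\mid z,x,t\sim \mathrm{Bern}\{\psi(x^T\gamma)\}. \tag{2.1}
$$
The label $\delta$ is unobserved, and $\epsilon\sim N(0,1)$ is independent of $(z,x,t,\delta)$. Write $\theta=(\beta,\alpha_1,\alpha_2,\gamma)$ and $p=p_Z+p_X$. The log-likelihood is $\ell_n=\sum_i\ell_{(i)}$.

### 2.2 Bayesian variable selection

The coordinates of $\theta$ have independent priors $(1-q_j)\,\mathrm{Dirac}(0)+q_jN(0,\tau_j^2)$. The pair $(q_j,\tau_j)$ equals $(q_\beta,\tau_\beta)$ on $\beta$, $(q_\gamma,\tau_\gamma)$ on $\gamma$, and $(1,\sigma_\alpha)$ on $\alpha_1,\alpha_2$. Let $S$ be the support of $(\beta,\gamma)$ and $S^\gamma$ the support of $\gamma$. A subscript 0 marks true values.

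### 2.3 Coordinate ascent with data augmentation

The variational law $Q$ is a product of factors $(1-\eta_j)\,\mathrm{Dirac}(0)+\eta_jN(\mu_j,\sigma_j^2)$, with means $m_j=\eta_j\mu_j$. Each label $\delta_i$ and each Pólya-Gamma variable $\omega_i$ (Polson et al., 2013) has its own factor. Define vectors $v_{i1},v_{i2},v_{i3}$ by
$$
v_{i1}^T\theta=z_i^T\beta+t_i\alpha_1,\qquad v_{i2}^T\theta=z_i^T\beta+t_i\alpha_2,\qquad v_{i3}^T\theta=x_i^T\gamma,
$$
and put $\omega(u)=\tanh(u/2)/(2u)$. A sweep first computes the latent means
$$
\operatorname{logit}\pi_i=E_Q\Big\{v_{i3}^T\theta-\tfrac12(y_i-v_{i1}^T\theta)^2+\tfrac12(y_i-v_{i2}^T\theta)^2\Big\},\qquad
\bar\omega_i=\omega\big(\{E_Q(v_{i3}^T\theta)^2\}^{1/2}\big). \tag{2.2}
$$
Up to a constant, the expected augmented log-likelihood is then $B^T\theta-\theta^TA\theta/2$, where
$$
A=\sum_i\{\pi_iv_{i1}v_{i1}^T+(1-\pi_i)v_{i2}v_{i2}^T+\bar\omega_iv_{i3}v_{i3}^T\},
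$$
$$
B=\sum_i\{\pi_iy_iv_{i1}+(1-\pi_i)y_iv_{i2}+(\pi_i-\tfrac12)v_{i3}\}.
$$
The sweep then visits each coordinate once. Using the latest means, it sets
$$
\sigma_j^{-2}=A_{jj}+\tau_j^{-2},\qquad \mu_j=\sigma_j^2\Big(B_j-\sum_{l\ne j}A_{jl}m_l\Big), \tag{2.3}
$$
$$
\operatorname{logit}\eta_j=\frac{\mu_j^2}{2\sigma_j^2}+\log\frac{q_j\sigma_j}{(1-q_j)\tau_j}, \tag{2.4}
$$
with $\eta_j=1$ for the treatment effects.

This is Algorithm 1 of Zhang and Shen (2025) with known variance and with the latent factors initialized by (2.2). We allow any data-dependent order in each sweep, including their prioritized order. The state after $k$ sweeps is $Q^k$.

## 3. Model Selection by Coordinate Ascent

### 3.1 Notation and conditions

Put $K=\lfloor n^{1/8}\rfloor$ and $N=n^\kappa$, where $\kappa>0$ is a sufficiently small absolute constant. Constants $c,C$ may depend on the fixed quantities below.

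**Condition 1 (Design).** *Each of $z$ and $x$ consists of an intercept and independent $N(0,1)$ coordinates. The treatment is $\mathrm{Bern}(\pi_T)$ with fixed $\pi_T\in(0,1)$, and $z,x,t$ are independent. Moreover, $p_Z\le p_X$, $p\to\infty$ and $\log p\le N$.*

The covariates are distributed as in the main simulation of Zhang and Shen (2025).

**Condition 2 (Signals).** *(i) A fixed finite set $\mathcal C$ of coordinates contains $\alpha_1,\alpha_2$, both intercepts, and at least one further predictive coefficient. The entries of $\beta_0$ and $\gamma_0$ in $\mathcal C$ are fixed and nonzero. Also, $\alpha_{20}$ is fixed and $\Delta=\alpha_{10}-\alpha_{20}\in[1/N,C]$.*

*(ii) The remaining nonzero coordinates form a set $W$ of $s\le\min(K,p_X/2)$ predictive coefficients, each with $|\gamma_{0j}|\le N^4/\sqrt n$.*

We call $\mathcal C$ the *core* and the other coordinates *candidates*. Candidates outside $W$ are *null*. The range in (ii) contains all the thresholds found below.

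Let $\theta_*$ be $\theta_0$ with its candidate coordinates set to zero. Let $F$ be the Fisher information of one observation at $\theta_*$. Let $\bar A=E_{\theta_*}A/n$, with $A$ computed from the point mass at $\theta_*$. Define
$$
f_j=F_{jj},\qquad a_j=\bar A_{jj},\qquad \rho_j=\frac{f_j}{a_j},
$$
$$
T_j=\frac{\partial_j\ell_n(\theta_*)}{\sqrt{nf_j}},\qquad L_j=\log\frac{1-q_j}{q_j}+\frac12\log(na_j\tau_j^2).
$$
All predictive candidates share the same values, denoted by $f,a,\rho,L$. The common penalty of the prognostic candidates is $L_\beta$. With $u_*=x^T\gamma_*$,
$$
\rho=\frac{E_{\theta_*}\{P_{\theta_*}(\delta=1\mid y,z,x,t)-\psi(u_*)\}^2}{E\,\omega(u_*)}. \tag{3.1}
$$

**Condition 3 (Prior).** *The scale $\sigma_\alpha$ is fixed, $\tau_\beta,\tau_\gamma\ge1$, $L\le N^4$, and $(2+c_0)\log p\le L_\beta\le N^4$ for a fixed $c_0>0$.*

This includes the rates $q\asymp1/p$ and $n\tau^2\asymp(n\vee p^2)^{1+c}$ used by Zhang and Shen (2025). There is no lower bound on $L$, so a generous predictive inclusion probability is allowed.

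**Lemma 1.** *Under Conditions 1 and 2, $f\asymp\rho\asymp\Delta^2$ and $\rho<\pi_T$.*

The bound $\rho<\pi_T$ arises because a control subject carries no information on membership, although the augmentation assigns that subject a label.

**Definition 1.** A possibly data-dependent start $Q^0$ is *local* if at most $2K$ candidates have $m_j^0\ne0$, and
$$
\|m^0-\theta_*\|_1\le KN^5/\sqrt n,\qquad \sum_j\operatorname{Var}_{Q^0}(\theta_j)\le KN^5/n.
$$
Point masses are allowed. A local start is *empty* if $m^0_j=0$ for every candidate. It *fits* candidate $j$ if $|\partial_j\ell_n(m^0)|\le n^{1/3}$.

Solving the likelihood equations on a screened set of covariates fits every covariate in that set. The screening and EM initialization of Zhang and Shen (2025) aims at such a solution. Section 4.2 shows that an empty start can be computed from the data.

### 3.2 Entry and exit thresholds

Define
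$$
T_{\rm in}=\sqrt{2L/\rho},\qquad T_{\rm out}=\sqrt{2\rho\{L+\log(1/\rho)\}}. \tag{3.2}
$$

**Theorem 1.** *Assume Conditions 1–3 and $L\ge\log p-\log\log p$. Fix $\varepsilon\in(0,1)$. With probability tending to one, the following hold simultaneously for all local starts, update orders and predictive candidates $j$.*

*(a) If $|T_j|\ge(1+\varepsilon)T_{\rm in}$, then $\eta_j^k\ge1-e^{-\varepsilon L/2}$ for all large $k$.*

*(b) If $|T_j|\le(1-\varepsilon)T_{\rm in}$ and $m_j^0=0$, then $\eta_j^k\le e^{-\varepsilon L/2}$ for all $k\ge1$.*

*(c) If $|T_j|\ge(1+\varepsilon)T_{\rm out}$ and the start fits $j$, then $\eta_j^k\ge1-e^{-\varepsilon L/2}$ for all $k\ge1$.*

*(d) If $|T_j|\le(1-\varepsilon)T_{\rm out}$, then $\eta_j^k\le e^{-\varepsilon L/2}$ for all large $k$.*

Between the two thresholds, the same data give an inclusion probability near zero or near one, depending on the start. Further iterations do not change this.

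**Remark 1.** If $\Delta^2L\to0$, then $T_{\rm out}\to0$. A prespecified null covariate fitted by a local start is then retained forever, with probability tending to one.

### 3.3 Sharp thresholds for exact recovery

A smaller $L$ helps true covariates enter, and a larger $L$ helps false ones leave. We now optimize this choice.

We say that CAVI *succeeds* from a class of starts if $\liminf_kQ^k(S^\gamma=S_0^\gamma)\to1$ in probability. It *fails* if $\sup_{k\ge1}Q^k(S^\gamma=S_0^\gamma)\to0$ in probability. Both limits are uniform over the class and the update orders.

**Theorem 2.** *Assume Conditions 1 and 2, $s\ge1$, $\log s=o(\log p)$, and $|\gamma_{0j}|=b$ for $j\in W$. Fix $\varepsilon\in(0,1)$ and put*
$$
r=\frac{nfb^2}{2\log p}.
$$
*Priors below are deterministic sequences satisfying Condition 3.*

*(i) (Any procedure.) If $r\ge1+\varepsilon$, the procedure of Section 4.2, which uses a known bound on $\|\theta_*\|_2$, recovers $S_0^\gamma$ with probability tending to one. If $r\le1-\varepsilon$, the worst-case probability of recovery over $W$ tends to zero for every estimator, even when $\theta_*$ is known.*

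*(ii) (Empty starts.) If $r\ge(1+\varepsilon)/\rho$, CAVI succeeds from all empty starts for some prior. If $r\le(1-\varepsilon)/\rho$, it fails from all empty starts for every prior.*

*(iii) (All local starts.) If $r\ge(1+\varepsilon)/\rho^2$, CAVI succeeds from all local starts for some prior. If $r\le(1-\varepsilon)/\rho^2$, then for every prior it fails from some local start. That start can be taken to be either empty or the true parameter with one fitted null covariate added.*

The three critical values of $nb^2$ are therefore
$$
\frac{2\log p}{f}\asymp\frac{\log p}{\Delta^2},\qquad
\frac{2\log p}{f\rho}\asymp\frac{\log p}{\Delta^4},\qquad
\frac{2\log p}{f\rho^2}\asymp\frac{\log p}{\Delta^6}. \tag{3.3}
$$
They differ by powers of $n$ when $\Delta=n^{-\kappa}$. When $\pi_T=1/2$, each is more than twice the preceding one.

### 3.4 Other data augmentations

Integrating out the control labels, or using a tighter augmentation, can increase $\rho$. However, no conjugate augmentation applied subject by subject keeps it away from zero.

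**Proposition 1.** *Assume Conditions 1 and 2. Fix $(\beta,\alpha_1,\alpha_2)$ at their true values, and regard the likelihood of one subject as a function of $u=x^T\gamma$. Suppose that it equals*
$$
\int\exp(b'u-w'u^2/2)\,\nu_{y,z,t}(db',dw'),\qquad w'\ge0,
$$
*and that the latent pair $(b',w')$ has finite conditional means given the observation and $u$. Then $f/E_{\theta_*}w'\le C\Delta$.*

For the augmentation of Section 2.3, $(b',w')=(\delta_i-1/2,\omega_i)$ and this ratio is $\rho$. Proposition 1 concerns the information ratio only. Theorems 1 and 2 are proved for the algorithm of Section 2.3.

## 4. A Corrected Algorithm

### 4.1 The corrected sweep

The updates (2.3) scale the evidence by the augmented information. We replace it with an estimate of the observed information. Given the current mean $m$, compute for all $j$ in parallel
$$
\hat I_j=\sum_i\{\partial_j\ell_{(i)}(m)\}^2,\qquad \hat\sigma_j^{-2}=\hat I_j+\tau_j^{-2},\qquad \hat\mu_j=\hat\sigma_j^2\{\partial_j\ell_n(m)+\hat I_jm_j\}. \tag{4.1}
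$$
Obtain $\hat\eta_j$ from (2.4), and let $\hat Q_m$ be the law of $S$ with independent inclusion probabilities $\hat\eta_j$. The cost is $O(np)$.

Fix $M\ge\sup_n\|\theta_*\|_2+1$. Let $\Pi(\cdot\mid\text{data})$ be the exact posterior restricted to $\Theta_M=\{\|\theta\|_2\le M\}$.

**Theorem 3.** *Assume Conditions 1–3 and $q_\beta,q_\gamma\le C/p$. Then*
$$
\sup\big\|\hat Q_{m^k}-\Pi(S\in\cdot\mid\mathrm{data})\big\|_{\rm TV}\to0
$$
*in probability. The supremum is over local starts, update orders and $k\ge0$. Moreover, uniformly over candidates,*
$$
\Pi(j\in S\mid\mathrm{data})=\psi\big(T_j^2/2-L_j-\tfrac12\log\rho_j\big)+o_P(1). \tag{4.2}
$$

The weak signals need no lower bound, and CAVI need not have converged. The next result shows that the uncorrected algorithm can disagree with the posterior in both directions.

**Corollary 1.** *Assume Conditions 1–3, with $\Delta$ fixed and $p\ge\sqrt n$. Suppose that both spike-and-slab priors have $q\asymp1/p$ and $n\tau^2\asymp p^{2+2c_1}$ for a fixed $c_1>0$.*

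*(i) In the setting of Theorem 2, suppose that $2+c_1+\varepsilon\le r\le(2+c_1)/\rho-\varepsilon$. Then $\Pi(S=S_0\mid\mathrm{data})\to1$ in probability, but CAVI fails from all empty starts.*

*(ii) Fix $0<\nu<1-(2+c_1)\rho$. With probability tending to one, there are at least $p^\nu$ null covariates with the following property. If a local start fits any of them, each one fitted has inclusion probability $1-o(1)$ at every sweep. The posterior probability of including any null covariate tends to zero.*

In a balanced trial, the range of $\nu$ is nonempty for all small $c_1$.

### 4.2 Initialization

Keep the intercepts, the treatment effects, and each covariate whose sample average of products with $y$ exceeds $n^{-1/4}$ in absolute value. Let $\hat\theta$ maximize $\ell_n$ over the points of $\Theta_M$ that are supported on these coordinates and have entries in $n^{-1}\mathbb Z$.

**Proposition 2.** *Under Conditions 1 and 2, with probability tending to one, the retained set is $\mathcal C$. Up to exchanging the subgroup labels, the point mass at $\hat\theta$ is then an empty start, computed in $O(np+n^{|\mathcal C|+1})$ operations.*

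The procedure in Theorem 2(i) applies (4.1) at $\hat\theta$. It selects the retained predictive covariates and every other predictive covariate with $\hat\mu_j^2/\hat\sigma_j^2>2\log p$. It does not use $s$, $b$, $\Delta$ or $\rho$. The grid search establishes polynomial running time for a fixed core and is not a practical recommendation.

## 5. Discussion

Factorizing over latent labels changes which covariates are selected, in addition to narrowing the variational variances. In the regime studied here, one information ratio determines the loss. Tuning the prior does not remove it, while one sweep with the observed information does. These findings are compatible with the theorems of Zhang and Shen (2025), which concern a global optimum of the unaugmented objective.

The sharp constants and the diagonal correction rely on independent covariates. We have not treated unknown variance or distant starts, optimized the exponents $1/8$ and $\kappa$, or studied finite-sample performance. The scalar recursion in Section S2 does not use the mixture structure. It may therefore be useful for other augmented selection algorithms, such as the probit method of Fasano and Rebaudo (2026).

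## Supplementary Materials

Throughout, "w.h.p." means with probability tending to one under $\theta_0$. Put
$$
U=n^{-1/2}\nabla\ell_n(\theta_*),\qquad R=KN^{10},\qquad \epsilon_n=n^{-1/5},\qquad \upsilon=\|\theta_0-\theta_*\|_2\le N^4n^{-7/16}.
$$
The symbol $N^{O(1)}$ denotes a power of $N$ with an absolute exponent. Finitely many such factors occur, and $\kappa$ is small enough that each is absorbed by the spare power of $n$. In particular, $Rn^{-1/3}\le\epsilon_n$ and $R\epsilon_n\to0$.

### S1. Information bounds and expansions

Let $e=P_{\theta_*}(\delta=1\mid y,z,x,t)-\psi(u_*)$. Then
$$
e=\psi(u_*+\lambda)-\psi(u_*),\qquad \lambda=t\Delta\{y-z^T\beta_0-(\alpha_{10}+\alpha_{20})/2\}. \tag{S.1}
$$
The score of $\gamma_j$ at $\theta_*$ is $x_je$. Denote the regression function by
$$
g_\theta=z^T\beta+t\{\alpha_2+(\alpha_1-\alpha_2)\psi(x^T\gamma)\}.
$$

We use twice that the functions $1$, $\psi(u_*)$ and $\psi'(u_*)x_l$, $1\le l\le p_X$, are linearly independent. To see this, send $x$ to infinity in both directions along the nonzero slope of $\gamma_*$. This eliminates the coefficients of the first two functions, and the rest vanish because $\psi'>0$.

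**Lemma S1.** *Both $F$ and $\bar A$ are block diagonal, with a core block and a diagonal block for the candidates. Moreover, $c\Delta^2I\preceq F\preceq\bar A\preceq CI$ and $a_j\ge c$ for all $j$. For prognostic candidates, $f_j\ge c$.*

*Proof of Lemmas S1 and 1.* Under $\theta_*$, each candidate covariate is centered and independent of all other variables. This gives the block structure. The bounds on $\bar A$ follow from its definition, since the core is fixed.

When $Q$ is a point mass at $m$, the latent factors are the exact conditional laws. Jensen's inequality shows that $B^T\theta-\theta^TA\theta/2$, plus a constant, minorizes $\ell_n$ and touches it at $m$. Hence
$$
B-Am=\nabla\ell_n(m),\qquad -\nabla^2\ell_n(m)\preceq A. \tag{S.2}
$$
Taking expectations at $m=\theta_*$ gives $F\preceq\bar A$.

The conditional variance of $y$ is at most $1+\Delta^2/4$. The conditional Cramér–Rao inequality therefore gives $v^TFv\ge cE(v^T\nabla g_{\theta_*})^2$. The components of $\nabla g_{\theta_*}$ are $z$, $t\psi(u_*)$, $t\{1-\psi(u_*)\}$ and $\Delta t\psi'(u_*)x$. With the factor $\Delta$ removed, the core components are fixed and linearly independent: consider $t=0$ first, then $t=1$. This bounds the core block below by $c\Delta^2I$. Coordinate vectors $v$ give the bounds for the candidates.

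Finally, $|e|\le|\lambda|/4$ gives $f\le C\Delta^2$. The variable $e$ vanishes when $t=0$ and is a conditional expectation of $\delta-\psi(u_*)$. Thus $f\le\pi_TE\psi'(u_*)$. Strict concavity of $\psi$ on $(0,\infty)$ gives $\psi'(u)<\{\psi(u)-1/2\}/u=\omega(u)$ for $u\ne0$. Hence $\rho<\pi_T$. ∎

Let $\mathcal R$ be the set of states with mean $m=\theta_*+h/\sqrt n$, where $\|h\|_1\le R$, and with total variance at most $R/n$.

**Lemma S2.** *W.h.p., uniformly over $\mathcal R$,*
$$
\|n^{-1/2}\nabla\ell_n(m)-(U-Fh)\|_\infty\le\epsilon_n,\qquad
\|n^{-1/2}(B-Am)-(U-Fh)\|_\infty\le\epsilon_n, \tag{S.3}
$$
$$
\max_{j,l}|A_{jl}/n-\bar A_{jl}|\le n^{-1/3},\qquad \max_j|\hat I_j/n-f_j|\le n^{-1/3}, \tag{S.4}
$$
$$
|\ell_n(m)-\ell_n(\theta_*)-U^Th+h^TFh/2|\le\epsilon_n\|h\|_1. \tag{S.5}
$$

*Proof.* W.h.p., all responses and covariate entries are bounded by $N$. Each $\ell_{(i)}$ is a function of $y_i-v_{i1}^T\theta$, $y_i-v_{i2}^T\theta$ and $v_{i3}^T\theta$ whose first three derivatives grow at most polynomially. Its partial derivatives of these orders are thus bounded by $N^{O(1)}$ on $\|\theta-\theta_*\|_1\le1$.

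At $\theta_*$, each entry of $-\nabla^2\ell_n/n$, $A/n$ and $\hat I_j/n$ averages independent terms bounded by a fixed polynomial in finitely many sub-Gaussian variables. Truncate these variables at $N$, and apply Hoeffding's inequality and a union bound. All these averages are then within $N^{O(1)}/\sqrt n$ of their means under $\theta_0$, w.h.p. Those means differ from the means under $\theta_*$ by $O(\upsilon)$, by $|\psi(x^T\gamma_0)-\psi(u_*)|\le|x^T(\gamma_0-\gamma_*)|$ and the Cauchy–Schwarz inequality.

Taylor's theorem now gives the first bound in (S.3), with error $N^{O(1)}K^2/\sqrt n\le N^{O(1)}n^{-1/4}$. It also gives (S.4) for point masses, with error $N^{O(1)}K/\sqrt n\le N^{O(1)}n^{-3/8}$.

The functions $\psi$ and $v\mapsto\omega(\sqrt v)$ are Lipschitz. Replacing $Q$ by the point mass at $m$ therefore changes each $\pi_i$ and $\bar\omega_i$ by at most $CN^2R/n$. It changes the entries of $A$ and $B-Am$ by at most $N^{O(1)}K$. With (S.2), this completes (S.3) and (S.4). Integrating (S.3) along a segment gives (S.5). ∎

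**Lemma S3.** *There are independent standard normal variables $G_j$ such that, w.h.p. and uniformly over predictive candidates,*
$$
T_j=\sqrt{nf}\,\gamma_{0j}+G_j+O(\epsilon_n). \tag{S.6}
$$
*Over prognostic candidates, $\max_j|T_j|\le\{1+o_P(1)\}\sqrt{2\log p}$. Also, $\|U_{\mathcal C}\|_2\le K$ w.h.p.*

*Proof.* Generate labels $\delta_i$ and $\delta_i^*$ under $\theta_0$ and $\theta_*$ from the same uniform variable, with the same covariates, treatment and noise. Let $e_i$ and $e_i^*$ be the resulting values of (S.1). The $e_i^*$ are independent of the candidate covariates, so
$$
G_j=\sum_ix_{ij}e_i^*\Big/\Big(\sum_ie_i^{*2}\Big)^{1/2}
$$
are independent standard normal variables. On the negligible event that no subject is treated, draw them separately. Moreover, $\sum_ie_i^{*2}/n=f+O_P(n^{-1/2})$.

Put $D_{ij}=x_{ij}(e_i-e_i^*)$ and $\chi=E(e\mid\delta=1,x)-E(e\mid\delta=0,x)$. Then $|\chi|\le1$, and $\chi$ depends only on core covariates. We have
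$$
f=E_{\theta_*}[e\{\delta-\psi(u_*)\}]=E\{\psi'(u_*)\chi\}.
$$
Gaussian integration by parts gives
$$
ED_{ij}=E[x_j\{\psi(x^T\gamma_0)-\psi(u_*)\}\chi]=\gamma_{0j}E\{\psi'(x^T\gamma_0)\chi\}=\gamma_{0j}\{f+O(\upsilon)\}.
$$
Since $|D_{ij}|\le|x_{ij}|1\{\delta_i\ne\delta_i^*\}$, we have $E|D_{ij}|^l\le l!\,\upsilon$ for $l\ge2$. Bernstein's inequality gives, w.h.p.,
$$
\max_j\Big|n^{-1/2}\sum_i(D_{ij}-ED_{ij})\Big|\le C\big(\sqrt{\upsilon N}+N/\sqrt n\big)\le N^{O(1)}n^{-7/32}.
$$
Dividing by $\sqrt f\ge c/N$ proves (S.6).

Given all other variables, the statistics $T_j$ of the prognostic candidates are independent centered Gaussians, with a common variance that tends to one in probability. This gives the second claim. Finally, $U_{\mathcal C}$ has bounded variance and mean $O(\sqrt n\,\upsilon)=o(K)$. ∎

In particular, $\max_j|T_j|\le CN^4$ over all candidates, w.h.p. Define
$$
\bar\eta_j=\exp\{(\sqrt{\rho_j}\,|T_j|+1)^2/2+1-L_j\}.
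$$
Under Condition 3,
$$
\sum_{\text{predictive nulls}}\bar\eta_j=O_P(pe^{-L}),\qquad \sum_{\text{prognostic nulls}}\bar\eta_j=o_P(1). \tag{S.7}
$$
The first bound follows from (S.6), Markov's inequality and $E\exp\{(\sqrt{\pi_T}|G_j|+2)^2/2\}<\infty$. The second sum is at most $p^{-c_0+o_P(1)}$ by Lemma S3.

### S2. Proof of Theorem 1

We first solve a scalar recursion. We then show that every candidate follows it at every sweep.

**Lemma S4.** *Fix $\varepsilon\in(0,1)$. Let $0<\rho\le1$, and let $L$ exceed a constant depending only on $\varepsilon$. Suppose that, for $k\ge1$, $w_k=\eta_k\xi_k$ and*
$$
|\xi_k-(1-\rho)w_{k-1}-\sqrt\rho\,T|\le\rho,\qquad |\operatorname{logit}\eta_k-\xi_k^2/2+L|\le1. \tag{S.8}
$$
*Then $|w_k|\le\max(|w_0|,|T|/\sqrt\rho+1)$. Statements (a)–(d) of Theorem 1 hold, with the initial condition $|w_0|\le1$ in (b) and $|w_0-T/\sqrt\rho|\le1$ in (c). In (b) for all $k\ge1$, and in (d) for all large $k$, we also have $|\xi_k|\le\sqrt\rho|T|+1$.*

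*Proof.* By symmetry, take $\vartheta=\sqrt\rho\,T\ge0$. The first claim follows from $|w_k|\le(1-\rho)|w_{k-1}|+\vartheta+\rho$. Put $L'=L+\log(1/\rho)$ and $\Lambda=\sqrt{2L'}$. The second inequality in (S.8) gives
$$
|\xi_k|\le(1-\varepsilon/2)\sqrt{2L}\quad\Longrightarrow\quad\eta_k\le e^{-\varepsilon L/2}\ \text{ and }\ |w_k|\le1. \tag{S.9}
$$

(a) Here $\vartheta\ge(1+\varepsilon)\sqrt{2L}$. If $w_k<0$, then $w_{k+1}\ge\min(0,w_k+1)$, so eventually $w_k\ge0$. From then on, $\xi_{k+1}\ge\vartheta-1\ge(1+\varepsilon/2)\sqrt{2L}$. Thus $w_{k+1}\ge0$ and $1-\eta_{k+1}\le e^{1-\varepsilon L}$.

(b) Here $\vartheta\le(1-\varepsilon)\sqrt{2L}$. If $|w_k|\le1$, then $|\xi_{k+1}|\le\vartheta+1$, and (S.9) continues the induction.

(c) Here $\vartheta\ge(1+\varepsilon)\rho\Lambda$ and $w_0\ge(1+\varepsilon/2)\Lambda$. If $w_k\ge(1+\varepsilon/2)\Lambda$, then
$$
\xi_{k+1}\ge(1+\varepsilon/2+\rho\varepsilon/4)\Lambda,\qquad 1-\eta_{k+1}\le e^{L+1-(1+\varepsilon)L'}\le\rho e^{-\varepsilon L/2}.
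$$
Multiplying the bounds on $\xi_{k+1}$ and $\eta_{k+1}$ gives $w_{k+1}\ge(1+\varepsilon/2)\Lambda$.

(d) Here $\vartheta\le(1-\varepsilon)\rho\Lambda$. Since $\rho^2\log(1/\rho)\le1-\rho^2$, we have $\rho^2L'\le L$, and so $\vartheta\le(1-\varepsilon)\sqrt{2L}$. For $k\ge1$,
$$
|\xi_{k+1}|\le|\xi_k|-J_k+\vartheta+\rho,\qquad J_k=|\xi_k|\max(\rho,1-\eta_k).
$$
We claim that $J_k\ge(1-3\varepsilon/4)\rho\Lambda$ whenever $|\xi_k|>(1-\varepsilon/2)\sqrt{2L}$. This is immediate if $|\xi_k|\ge(1-3\varepsilon/4)\Lambda$. Otherwise, the two bounds on $|\xi_k|$ force $L\le(1-\varepsilon/4)L'$, that is, $\rho e^{\varepsilon L'/4}\le1$. They also give $\xi_k^2/2\le(1-3\varepsilon/4)L'$. Therefore
$$
1-\eta_k\ge\tfrac12\min\big(1,\rho e^{3\varepsilon L'/4-1}\big)\ge\rho e^{\varepsilon L'/4}/6\ge\rho\Lambda,
$$
which proves the claim. Hence $|\xi_k|$ decreases by at least $\rho$ per sweep until (S.9) applies. Part (b) applies from then on. ∎

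**Lemma S5.** *Under the assumptions of Theorem 1, the following hold w.h.p. for all local starts and update orders. Every state lies in $\mathcal R$. Core coordinates have $1-\eta_j^k\le e^{-cn}$ for $k\ge1$. Each candidate satisfies (S.8) with parameters $(\rho_j,L_j,T_j)$, $\xi_k=\mu_j^k/\sigma_j^k$ and $w_0=\sqrt{na_j}\,m_j^0$.*

*Proof.* Work on the events of Lemmas S2 and S3. By (S.7), we may also assume $\sum_{\rm nulls}\bar\eta_j\le N^2$. Since $\rho<\pi_T$ and $L_\beta\ge2\log p$, we may assume that every null has $\sqrt{\rho_j}|T_j|\le(1-\varepsilon_0)\sqrt{2L_j}$ and $|T_j|\le C\sqrt N$, for a fixed $\varepsilon_0>0$. The rest of the argument is deterministic.

We use induction over single coordinate updates. Suppose that all states so far lie in $\mathcal R$. Let $m=\theta_*+h/\sqrt n$ be the mean at the beginning of the current sweep. Let $m+d/\sqrt n$ be the mean just before $j$ is updated, so that $d_j=0$ and $\|d\|_1\le2R$. By (2.3), (S.3) and (S.4),
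$$
\frac{\mu_j}{\sqrt n\,\sigma_j^2}=U_j-(Fh)_j-(\bar Ad)_j+\frac{A_{jj}m_j}{\sqrt n}+O(\epsilon_n),\qquad na_j\sigma_j^2=1+O(n^{-1/3}). \tag{S.10}
$$

*Candidates.* Here $(\bar Ad)_j=0$, $(Fh)_j=f_jh_j$ and $m_j=h_j/\sqrt n$. Thus
$$
\mu_j/\sigma_j=(1-\rho_j)\sqrt{a_j}\,h_j+\sqrt{\rho_j}\,T_j+O(\epsilon_n).
$$
In sweep $k$, $\sqrt{a_j}h_j=w_{k-1}+O(\epsilon_n)$. Since $\epsilon_n=o(\rho_j)$, the first inequality in (S.8) holds. The second follows from (2.4).

The first claim and part (b) of Lemma S4 apply to finite initial segments of the recursion. At most $3K$ candidates lie in $W$ or have $m_j^0\ne0$. By the first claim, they contribute at most $CKN^5$ to $\|h\|_1$. By part (b), each other updated candidate has $\eta_j\le\bar\eta_j$ and $|\mu_j/\sigma_j|\le C\sqrt N$. Together, these contribute at most $CN^3$.

*Core.* By (S.10), $\mu_j=m_j+O(R/\sqrt n)$. Core entries of $\beta$ and $\gamma$ therefore stay away from zero, and (2.4) gives $1-\eta_j\le e^{-cn}$.

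In this paragraph, all matrices and vectors are restricted to the core. Let $D$ be the diagonal of $\bar A$. Let $\Gamma$ be its lower triangular part in the current update order, so that $\Gamma+\Gamma^T=\bar A+D$. Both $\Gamma$ and $\Gamma^{-1}$ are bounded, uniformly over orders. Put $\zeta=h-F^{-1}U$. By (S.10), the increments solve, row by row,
$$
\Gamma d=-F\zeta+O(\epsilon_n).
$$
Write $\|\zeta\|_F^2=\zeta^TF\zeta$ and $d^\circ=-\Gamma^{-1}F\zeta$. The classical energy identity for Gauss–Seidel iteration and Lemma S1 give
$$
\|\zeta\|_F^2-\|\zeta+d^\circ\|_F^2=d^{\circ T}(\bar A+D-F)d^\circ\ge c\|F\zeta\|_2^2\ge cN^{-2}\|\zeta\|_F^2.
$$
A full sweep thus replaces $\|\zeta\|_F$ by at most $(1-cN^{-2})\|\zeta\|_F+C\epsilon_n$. Initially $\|\zeta\|_F\le CKN^5$, and this bound persists. Hence the core contributes at most $CKN^6$ to $\|h\|_1$, both between and within sweeps.

*Variances.* An updated coordinate has variance
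$$
\sigma_j^2\eta_j\{1+(1-\eta_j)\mu_j^2/\sigma_j^2\}\le C\eta_jN^4/n,
$$
by (2.4) and Condition 3. The updated $\eta_j$ sum to at most $CK$. Including coordinates not yet updated from $Q^0$, the total variance is at most $CKN^5/n$.

The new state has $\|h\|_1\le CKN^6<R$ and total variance below $R/n$. This closes the induction. ∎

*Proof of Theorem 1.* If the start fits $j$, then (S.3) gives $|U_j-fh_j|\le2n^{-1/6}$. Hence $w_0=T_j/\sqrt\rho+o(1)$. Now apply Lemmas S4 and S5. ∎

### S3. Proofs of Theorem 3 and Proposition 2

Let $H$ be the Hellinger distance between laws of one observation, with $H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. The Fisher information at any $\theta$ is at most the information with $\delta$ observed, which is at most $CI$. Hence $H(\theta,\theta')\le C\|\theta-\theta'\|_2$.

The label exchange $(\beta,\alpha_1,\alpha_2,\gamma)\mapsto(\beta,\alpha_2,\alpha_1,-\gamma)$ preserves the likelihood, the prior and $S$. Let $\operatorname{dist}(\theta)$ be the Euclidean distance from $\theta$ to the nearer of $\theta_*$ and its image.

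**Lemma S6.** *On $\Theta_M$, $\operatorname{dist}(\theta)\le C\Delta^{-2}H(\theta,\theta_*)$.*

*Proof.* Let $\phi(\gamma)$ be the $L^2$ distance from $\psi(u_*)$ to the span of $1$ and $\psi(x^T\gamma)$. We first show that
$$
\phi(\gamma)\ge c\min_\pm\|\gamma\mp\gamma_*\|_2\qquad\text{for }\|\gamma\|_2\le M. \tag{S.11}
$$
By rotation invariance, the slope of $\gamma$ can be taken in a fixed plane containing the slope of $\gamma_*$. The claim is thus three-dimensional and does not involve $n$. If it fails, there is a sequence $\gamma_l\to\gamma_\infty$ along which the ratio of the two sides tends to zero. In particular, $\phi(\gamma_l)\to0$.

Suppose that $\gamma_\infty$ has zero slope. Along a subsequence, the functions $\psi(x^T\gamma_l)$ are either constant or, after standardization, converge in $L^2$ to a linear function. Then $\psi(u_*)$ is affine, which is false.

Otherwise, $\psi(u_*)=c'+c''\psi(x^T\gamma_\infty)$. Comparing ranges gives $(c',c'')=(0,1)$ or $(1,-1)$, so $\gamma_\infty=\pm\gamma_*$. By symmetry, take the plus sign. The projection coefficients then converge to $(0,1)$. By the linear independence in Section S1, the map $(c',c'',\gamma)\mapsto c'+c''\psi(x^T\gamma)\in L^2$ has an injective derivative at $(0,1,\gamma_*)$. Thus $\phi(\gamma_l)\ge c\|\gamma_l-\gamma_*\|_2$ for large $l$. This contradiction proves (S.11).

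Put $\mathcal D=\|g_\theta-g_{\theta_*}\|_{L^2}$. The control arm gives $\|\beta-\beta_0\|_2\le C\mathcal D$. The treated arm then gives $\Delta\phi(\gamma)\le C\mathcal D$. After a possible exchange of labels, $\|\gamma-\gamma_*\|_2\le C\mathcal D/\Delta$. Replace $\psi(x^T\gamma)$ by $\psi(u_*)$ in $g_\theta$, at an $L^2$ cost of $C\mathcal D/\Delta$. Linear independence of $1$ and $\psi(u_*)$ gives the same bound for the treatment effects. Hence $\operatorname{dist}(\theta)\le C\mathcal D/\Delta$.

On $\Theta_M$, $y$ has bounded fourth moment and $\|g_\theta-g_{\theta_*}\|_{L^4}\le C\operatorname{dist}(\theta)$. By the Cauchy–Schwarz inequality,
$$
\mathcal D^2=(E_\theta-E_{\theta_*})\{y(g_\theta-g_{\theta_*})\}\le CH(\theta,\theta_*)\operatorname{dist}(\theta).
$$
Combining the two bounds proves the lemma. ∎

*Proof of Theorem 3.*

**Step 1: localization.** Consider parameters supported on $\mathcal C\cup W$ with $\|\theta-\theta_0\|_\infty\le1/n$. By Condition 3 and $q_\beta,q_\gamma\le C/p$, their prior mass is at least $\exp(-CKN^4)$. By (S.5), $\ell_n(\theta)-\ell_n(\theta_0)=o(1)$ on this set. Therefore, w.h.p.,
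$$
\int_{\Theta_M}e^{\ell_n(\theta)-\ell_n(\theta_0)}\,d\Pi(\theta)\ge e^{-KN^5}. \tag{S.12}
$$
Put $k_n=\lceil KN^6\rceil$. The prior probability of $|S|>k_n$ is at most $C^{k_n}/k_n!\le e^{-k_n}$. Fubini's theorem, Markov's inequality and (S.12) show that its posterior probability is $o_P(1)$.

The set $\Theta_M\cap\{|S|\le k_n\}$ has a Euclidean $1/n$-net of log-cardinality at most $KN^8$. We use the Le Cam–Birgé tests (Ghosal and van der Vaart, 2017, Appendix D). For any $P_0,P_1$, there is a test of $P_0^n$ against $\{P^n:H(P,P_1)<H(P_0,P_1)/2\}$ with both errors at most $\exp\{-nH^2(P_0,P_1)/8\}$.

Take the maximum of these tests over net points with $nH^2(\cdot,\theta_0)\ge KN^9/2$. It tests $\theta_0$ against all parameters in the sparse set with $nH^2(\theta,\theta_0)\ge KN^9$, with errors at most $e^{-cKN^9}$. By (S.12), those parameters also have posterior probability $o_P(1)$.

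For the remaining parameters, Lemma S6 gives $\sqrt n\operatorname{dist}(\theta)\le C\sqrt K N^{6.5}$. Since $|S|\le k_n$, the corresponding $\ell_1$ bound is $CKN^{9.5}\le R$. The posterior thus concentrates on
$$
\mathcal N=\{\theta_*+h/\sqrt n:\|h\|_1\le R\}
$$
and its disjoint image under label exchange. By symmetry, it suffices to find the law of $S$ conditionally on $\mathcal N$.

**Step 2: product approximation.** Let $\eta_j^*$ be the logistic term in (4.2). Define a product measure $\Pi^*$ as follows. The core has law $N(\theta_{*\mathcal C}+n^{-1/2}F_{\mathcal C}^{-1}U_{\mathcal C},\,n^{-1}F_{\mathcal C}^{-1})$. Candidate $j$ has law
$$
(1-\eta_j^*)\,\mathrm{Dirac}(0)+\eta_j^*N\big(T_j/\sqrt{nf_j},\,1/(nf_j)\big).
$$
With respect to Lebesgue measure on each support, $\Pi^*$ has density proportional to
$$
\exp(U^Th-h^TFh/2)\prod_{j\in S\setminus\mathcal C}\frac{q_j}{(1-q_j)\sqrt{2\pi}\,\tau_j}.
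$$
On $\mathcal N$, all core covariates are included, and $\sum_j\theta_j^2/\tau_j^2$ is constant up to $o(1)$. By (S.5), the posterior density on $\mathcal N$ is proportional to the last display, up to a uniform factor $1+o(1)$.

We next show that
$$
\sum_{\rm nulls}\eta_j^*=o_P(1). \tag{S.13}
$$
For prognostic nulls, this follows from Lemma S3, $\rho_j\ge c$ and Condition 3. For predictive nulls, $L+\frac12\log\rho\ge\log p+\frac13\log n$ for large $n$. W.h.p., all $|G_j|\le2\sqrt{\log p}$ and $T_j^2\le G_j^2+1$. Moreover,
$$
E\big[e^{G_j^2/2}1\{|G_j|\le2\sqrt{\log p}\}\big]\le2\sqrt{\log p}.
$$
Their sum is therefore $O_P(n^{-1/3}\sqrt{\log p})$, which proves (S.13).

Under $\Pi^*$, the coordinates in $\mathcal C\cup W$ contribute at most $CKN^5=o(R)$ to the mean of $\|h\|_1$. With (S.13), this gives $\Pi^*(\mathcal N)\to1$ in probability. The posterior law of $S$ is thus within $o_P(1)$ of its law under $\Pi^*$ in total variation. This proves (4.2).

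**Step 3: the corrected sweep.** The prior assumptions imply $L\ge\log p$ for large $n$, so all iterates lie in $\mathcal R$ by Lemma S5. By (S.3) and (S.4), uniformly over $\mathcal R$ and over candidates,
$$
\hat\mu_j/\hat\sigma_j=T_j+O(N\epsilon_n),\qquad \operatorname{logit}\hat\eta_j=\operatorname{logit}\eta_j^*+O(N^5\epsilon_n). \tag{S.14}
$$
Summing over candidates and using (S.13) gives, w.h.p.,
$$
\sum_j|\hat\eta_j-\eta_j^*|\le CN^5\epsilon_n\sum_j\eta_j^*\le CN^5\epsilon_n(K+1)\to0.
$$
For core covariates, $\hat\mu_j=\theta_{*j}+o(1)$ and $\hat\sigma_j^{-2}\ge cn/N^2$, so $\hat\eta_j\to1$. The total variation between product laws is at most the sum of the marginal distances. This completes the proof. ∎

*Proof of Proposition 2.* For non-intercept coordinates, $E(yz_j)=\beta_{0j}$ and $E(yx_j)=\pi_T\Delta\gamma_{0j}E\psi'(x^T\gamma_0)$. In absolute value, these are at least $c/N$ on the core and at most $CN^4/\sqrt n$ elsewhere. As in Lemma S2, all sampling errors are at most $N^{O(1)}/\sqrt n$ w.h.p. The retained set is therefore $\mathcal C$.

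Let $\mathcal G$ be the grid on $\mathcal C$, which has $O(n^{|\mathcal C|})$ points. For every $\theta$,
$$
E\exp[\{\ell_n(\theta)-\ell_n(\theta_0)\}/2]\le\exp\{-nH^2(\theta,\theta_0)/2\}.
$$
Markov's inequality and a union bound give, w.h.p.,
$$
nH^2(\hat\theta,\theta_0)\le2\log(n|\mathcal G|)+\ell_n(\theta_0)-\ell_n(\hat\theta).
$$
Compare $\hat\theta$ with the grid point nearest to $\theta_*$. By (S.5), the last difference is at most $\sum_{j\in W}T_j^2/2+o(1)\le CKN^8$. Lemma S6 gives $\sqrt n\operatorname{dist}(\hat\theta)\le C\sqrt KN^6=o(K)$. Since $\mathcal C$ is fixed, the start is local and empty. ∎

### S4. Proofs of Theorem 2, Corollary 1 and Proposition 1

*Proof of Theorem 2.* In this proof, nulls are predictive nulls. There are at least $p/5$ of them for large $n$. By (S.6) and $\log s=o(\log p)$,
$$
\max_{j\in W}\left|\frac{|T_j|}{\sqrt{2\log p}}-\sqrt r\right|\to0,\qquad \frac{\max_{\rm nulls}|T_j|}{\sqrt{2\log p}}\to1 \tag{S.15}
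$$
in probability. The second limit also holds without absolute values.

(i) The procedure is invariant under label exchange. By Proposition 2 and the first relation in (S.14), which uses only Lemmas S2 and S3, its statistics equal $T_j+O(N\epsilon_n)$. The Gaussian tail bound shows that the probability of selecting any null is $O\{(\log p)^{-1/2}\}+o(1)$. If $r\ge1+\varepsilon$, all of $W$ is selected w.h.p., by (S.15).

For the converse, draw $W$ uniformly among sets of $s$ predictive candidates, and give each coefficient the value $+b$. The average probability of recovery is largest for a likelihood maximizer over such sets. Put $b_n=\sqrt{nf}\,b$. By (S.5), the log-likelihood of a set $W'$ is, uniformly,
$$
\ell_n(\theta_*)+b_n\sum_{j\in W'}T_j-sb_n^2/2+o(b_n).
$$
Suppose that $r\le1-\varepsilon$. By (S.15), exchanging a member of $W$ for the null with the largest $T_j$ strictly increases the likelihood w.h.p. This probability is the same for every $W$, by symmetry. The average probability of recovery thus tends to zero for every estimator, and so does the worst-case probability.

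*Small penalties.* Before proving (ii) and (iii), we treat $L<\log p-\log\log p$. W.h.p., every predictive candidate has $\sigma_j^{-2}\le\sum_ix_{ij}^2/4+1\le n$ at every update, from any start. Then (2.4) gives $\eta_j/(1-\eta_j)\ge ce^{-L}$, and
$$
Q^k(S^\gamma=S_0^\gamma)\le(1+c\log p/p)^{-p/5}\to0
$$
uniformly in $k\ge1$. CAVI fails from every start. We may therefore assume that Theorem 1 applies.

(ii) If $r\le(1-\varepsilon)/\rho$, then (S.15) puts each $j\in W$ in case (b) of Theorem 1, with a smaller fixed $\varepsilon$. CAVI fails from all empty starts.

If $r\ge(1+\varepsilon)/\rho$, take $L=(1+\varepsilon/2)\log p$. Each $j\in W$ is in case (a), so $\sum_{j\in W}(1-\eta_j^k)\le sp^{-c}\to0$ for large $k$. Each null is in case (b), so $\eta_j^k\le\bar\eta_j$ by Lemma S4. These bounds sum to $o_P(1)$ by (S.7). The core is included by Lemma S5. Hence CAVI succeeds.

(iii) If $r\ge(1+\varepsilon)/\rho^2$, take $L=(1+\varepsilon/2)\rho^{-1}\log p$, which is at most $N^4$. Then
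$$
T_{\rm in}^2=(2+\varepsilon)\rho^{-2}\log p,\qquad T_{\rm out}^2\ge(2+\varepsilon)\log p.
$$
By (S.15), all of $W$ is in case (a) and all nulls are in case (d). The same sums as in (ii) show that CAVI succeeds from all local starts.

Now let $r\le(1-\varepsilon)/\rho^2$. If $L\ge(1-\varepsilon/2)\rho^{-1}\log p$, each $j\in W$ is in case (b), and CAVI fails from the empty starts. Otherwise,
$$
T_{\rm out}^2\le(2-\varepsilon)\log p+1.
$$
Let $j$ be the null with the largest $|T_j|$. Start from the point mass at $\theta_0$, with coordinate $j$ changed to $T_j/\sqrt{nf}$. W.h.p., this start is local, and it fits $j$ by (S.3). By (S.15), $j$ is in case (c). It is never removed, so CAVI fails. ∎

*Proof of Corollary 1.* Here $\rho$ is constant and $L=(2+c_1)\log p+O(1)$. By Step 2 of the proof of Theorem 3, the posterior probability of including any null is $o_P(1)$.

In (i), (S.15) gives $\sum_{j\in W}(1-\eta_j^*)\le p^{-\varepsilon+o_P(1)}$, so the posterior is consistent. It also puts each $j\in W$ in case (b) of Theorem 1.

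In (ii), the number of predictive nulls with $|G_j|\ge(1+\varepsilon)T_{\rm out}+1$ is binomial with mean $p^{1-(1+\varepsilon)^2(2+c_1)\rho+o(1)}$. For small $\varepsilon$, this number exceeds $p^\nu$ w.h.p. Apply (S.6) and case (c). ∎

*Proof of Proposition 1.* Up to a constant, the log-likelihood is $\varphi(u)=\log\{\psi(u)e^\lambda+1-\psi(u)\}$, with $\lambda$ as in (S.1). Its range has length $|\lambda|$, and $\varphi'(u_*)=e$. Let $\bar b$ and $\bar w$ be the conditional means of $b'$ and $w'$ at $u_*$. By Jensen's inequality,
$$
\varphi(u_*+v)-\varphi(u_*)\ge(\bar b-\bar wu_*)v-\bar wv^2/2\qquad\text{for all }v.
$$
Equality at $v=0$ forces $\bar b-\bar wu_*=e$. The left side is at most $|\lambda|$, so maximizing the right side gives $\bar w\ge e^2/(2|\lambda|)$ when $\lambda\ne0$.

The event $\{t=1,\ |u_*|\le1,\ \Delta/2\le|\lambda|\le\Delta\}$ has probability at least $c$, and $|e|\ge c|\lambda|$ on it. Hence $E_{\theta_*}w'\ge c\Delta$. Since $f\le C\Delta^2$, the result follows. ∎
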